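\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\cR}{\mathcal R}
\title{Anchoring without a spare budget:\\ a uniform improvement of closed BH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goeman's closed BH and Ramdas's Anchored-BH both enlarge the Benjamini--Hochberg (BH) rejection set while controlling the false discovery rate (FDR) under positive regression dependence (PRDS). We strengthen the anchoring theorem by replacing its baseline, BH, with closed BH. Instead of spending an unused error budget, our e-collection lets intersections of one size borrow thresholds from another size. The resulting procedure has no tuning parameter and takes quadratic time. We prove that:
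(i) it contains closed BH on every data vector, and controls FDR under PRDS simultaneously for the closed-BH set, its own output and every prefix between them;
(ii) no choice of auxiliary e-values makes Anchored-BH contain closed BH, for $\alpha<1/4$ and enough hypotheses;
(iii) in two-group models satisfying explicit conditions, it outperforms closed BH and every Anchored-BH by a number of discoveries proportional to the number of hypotheses, and attains the largest rejection fraction that any PRDS-valid procedure can reach with probability tending to one.
\end{abstract}
\noindent\textbf{Keywords:} false discovery rate; e-closure; positive dependence; uniform improvement.

\section{Introduction}
Let $p_1,\ldots,p_m$ be p-values for $m$ hypotheses, and let $I_0\subseteq[m]=\{1,\ldots,m\}$ index the true ones. For $R,S\subseteq[m]$ put $\FDP_S(R)=|R\cap S|/(|R|\vee1)$, so that $\FDR(R)=\E\FDP_{I_0}(R)$. Fix $\alpha\in(0,1)$. A procedure is \emph{valid} if $\FDR\le\alpha$ whenever the null p-values are superuniform and the vector $p$ is PRDS on $I_0$.

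A local e-value for $S$ is a statistic $E_S\ge0$ with $\E E_S\le1$ whenever $S\subseteq I_0$. The e-closure of \citet{Xu2025} \emph{certifies} the members of
\begin{equation}\label{eq:closure}
 \cR_\alpha(E)=\{R\subseteq[m]:\FDP_S(R)\le\alpha E_S\text{ for all nonempty }S\subseteq[m]\}.
\end{equation}
The constraint at $S=I_0$ shows that the largest false discovery proportion in this collection has mean at most $\alpha$.

Let $B$ be the BH set \citep{BH1995,BY2001} and $b=|B|$. After the minimally adaptive rule of \citet{SG2017}, two substantial enlargements of $B$ were obtained from \eqref{eq:closure}. One is the closed-BH set $C\supseteq B$ of \citet{Goeman2026}. The other is Anchored-BH. Theorem~1.1 of \citet{Ramdas2026} states that, for any local e-values $F_S$, the collection
\begin{equation}\label{eq:additive}
 \frac{\FDP_S(B)}{\alpha}+\Bigl(1-\frac{|S|}{m}\Bigr)F_S
\end{equation}
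certifies $B$, and that its largest certified superset $\bar B$ is valid. That paper shows by example that either of $\bar B$ and $C$ can be the larger, and closed BH is the more powerful in several of its experiments.

It would therefore be preferable to anchor at $C$. Formula \eqref{eq:additive}, however, spends the difference between $\alpha$ and BH's error bound $\alpha|S|/m$. The proof for closed BH gives the bound $\alpha$ for every $S$ and leaves no such difference. We use another kind of freedom: the same rejection set can be certified by several thresholds, and some of them certify more than others.

\paragraph{Anchored closed BH.}
Index intersections by $d=m-|S|\in\{0,\ldots,m-1\}$, and write $c=|C|$. Closed BH supplies a data-dependent threshold $A_d$ for each $d$; Section~\ref{sec:cbh} recalls it. For $d\le m/2$ define
\begin{equation}\label{eq:guide}
 g_d(k)=\frac{\alpha}{m}\Bigl\{k+\frac{(m-k)d^2}{(m-d)^2}\Bigr\},
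 \qquad u_d(r)=\frac{\alpha r}{m+r-2d}.
\end{equation}
For $d>m/2$ let both functions equal the constant $\alpha m/\{2(m-d)\}$. With $p_{(0)}=0$, the threshold we would like to use is the step-up value
\[
 U_d=g_d(K_d),\qquad K_d=\max\{0\le k\le m:p_{(k)}\le g_d(k)\}.
\]
To protect the baseline we clip it between two closed-BH thresholds. Put $\lambda_j=\alpha(2j-2)/(m-j)$ and, when $c\ge1$,
\begin{equation}\label{eq:donors}
 D_d=\{d\}\cup\{j:2\le j<d,\ \text{and } 2j-2\ge c\text{ or }\lambda_j\ge u_d(c)\},
 \qquad L_d=\min_{j\in D_d}A_j.
\end{equation}
Our thresholds and e-values are
\begin{equation}\label{eq:new}
 T_d=\min\bigl\{A_d,\max\{L_d,U_d\}\bigr\},
 \qquad
 E_S=\frac1{|S|}\sum_{i\in S}\frac{\ind\{p_i\le T_{m-|S|}\}}{T_{m-|S|}},
\end{equation}
with $T_d=E_S=0$ when $c=0$. Let $P_r$ index the $r$ smallest p-values, ties being broken by index, so that $C=P_c$. Let $\bar c$ be the largest $r$ for which $P_r$ is certified. We call $\bar C=P_{\bar c}$ \emph{Anchored closed BH}.

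\begin{theorem}[Anchored closed BH]\label{thm:main}
For every data vector, \eqref{eq:new} certifies each of $P_c,P_{c+1},\ldots,P_{\bar c}$, and
\[
 \bar C\supseteq C\supseteq B.
\]
If the null p-values are superuniform and $p$ is PRDS on $I_0$, then the $E_S$ are local e-values and
\[
 \FDR(\bar C)\le\E\Bigl[\max_{R\in\cR_\alpha(E)}\FDP_{I_0}(R)\Bigr]\le\alpha .
\]
The set $\bar C$ can be computed in $O(m^2)$ time, and it can be strictly larger than $C$.
\end{theorem}

The hypotheses are those of the Anchored-BH theorem, while the set that is always retained is now $C$. In particular closed BH is inadmissible. We know of no earlier uniform improvement of it.

\paragraph{Summary of main contributions.}
Section~\ref{sec:finite} proves Theorem~\ref{thm:main} and shows that \eqref{eq:additive} cannot deliver its conclusion. Section~\ref{sec:gain} bounds $\bar c/m$ from below in large problems. Section~\ref{sec:limits} gives upper bounds for closed BH, for Anchored-BH with arbitrary $F_S$, and for all valid procedures. Under explicit conditions $\bar C$ attains the last bound and strictly exceeds the first two. Section~\ref{sec:examples} treats Beta and Gaussian alternatives. In one dense Beta model simulated by \citet{Ramdas2026}, the limiting power is $70.9\%$ for BH, at most $74.4\%$ for closed BH, at most $76.4\%$ for any Anchored-BH, and at least $77.9\%$ for $\bar C$.

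The aim of keeping a baseline inside a larger certified collection is taken from \citet{Ramdas2026}. Appendix~B.4 of that paper also considers using closed-BH thresholds, but with BH still as the baseline. Averaged indicators with size-dependent thresholds are the e-values of \citet{Goeman2026}, and their validity rests on \citet{BR2008}. Goeman's own collection certifies no nonempty set of a size other than $c$ (his Theorem~19). The new finite-sample ingredient is the transfer of thresholds between sizes in \eqref{eq:donors}. Our large-sample analysis uses rejection curves in the manner of \citet{GW2002} and \citet{FDR2009}.

\paragraph{Caveat.}
The comparison with closed BH is pointwise, whereas the comparison with Anchored-BH is asymptotic. Section~\ref{sec:impossible} shows that no valid procedure can dominate the whole Anchored-BH family pointwise. It also shows that containing $C$ rules out a post hoc return to $B$. We do not claim that $\bar C$ is admissible. The numbers we derive come from formulas; we ran no simulations.

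\section{Anchored closed BH under PRDS}\label{sec:finite}
\subsection{Notation and the closed-BH guarantee}\label{sec:cbh}
Write $N(t)=|\{i:p_i\le t\}|$. As in \citet{Ramdas2026}, PRDS means that $t\mapsto\Prob(p\in D\mid p_i\le t)$ is nondecreasing for every increasing set $D$ and every $i\in I_0$. This follows from the usual version that conditions on $p_i=t$. Under PRDS and superuniformity, \citet{BR2008} prove that every coordinatewise nonincreasing $T(p)\ge0$ satisfies
\begin{equation}\label{eq:BR}
 \E\bigl[\ind\{p_i\le T\}/T\bigr]\le1\qquad(i\in I_0),
\end{equation}
where the ratio is zero if $T=0$.

Closed BH is built from integer \emph{horizons} $h_{k,d}$ \citep[Section~5]{Goeman2026}. Set $h_{0,d}=0$, $h_{m,d}=m$, and $h_{k,0}=m$ for $k\ge1$. For $d\ge1$ set $h_{k,d}=k$ when $k\le d+1$. For $d\ge1$ and $d+2\le k<m$, with $y=h_{k-1,d}$, set
\begin{equation}\label{eq:horizon}
 h_{k,d}=\min\Bigl\{m,\ \Bigl\lfloor y+\frac{y(y-d)}{\{d(k-d)-y\}_+}\Bigr\rfloor,\
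 \Bigl\lfloor\frac{k(m-d)}{m-k}\Bigr\rfloor\Bigr\},
\end{equation}
where division by zero gives $+\infty$. The critical values are
\begin{equation}\label{eq:crit}
 a_{k,d}=\frac{\alpha k}{m-d}\quad(k\le d),\qquad
 a_{k,d}=\frac{\alpha(k-d)}{(m-d)(1-d/h_{k,d})}\quad(k>d).
\end{equation}
The count $c$ is the largest $r$ such that, for every $d$, some $k\le r$ has $p_{(k)}\le a_{k,d}$ and $h_{k,d}\ge r$. Finally,
\[
 k_d=\max\{0\le k\le c:p_{(k)}\le a_{k,d}\},\qquad A_d=a_{k_d,d}.
\]

We use the following facts from \citet[Section~2, Lemmas~6 and~7, Proposition~16]{Goeman2026}. Both $h_{k,d}$ and $a_{k,d}$ are nondecreasing in $k$. They satisfy $k\le h_{k,d}\le m$ and $\alpha k/m\le a_{k,d}\le\alpha k/(m-d)$. The quantities $c$, $k_d$ and $A_d$ are coordinatewise nonincreasing in $p$, and $c\ge b$. Consequently
\begin{equation}\label{eq:basic}
 b\le k_d\le c\le h_{k_d,d},\qquad \frac{\alpha b}{m}\le A_d\le\frac{\alpha c}{m-d}.
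\end{equation}

The next lemma locates a change in the recursion near $k=2d$. The horizon equals $k$ up to that point, and begins to pull ahead afterwards.

\begin{lemma}[Shape of the horizons]\label{lem:knee}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $d\ge2$. If $c\le2d-2$, then $k_d=c$ and $A_d=\alpha c/(m-d)$. If $c>2d-2$, then $A_d\ge\lambda_d$.
\item If $2d\le k\le m$, then $h_{k,d}\ge\min\{m,\ 2k-2d,\ k+k^2/(2m)-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The fraction added to $y$ in \eqref{eq:horizon} is nondecreasing in $y\ge k-1$. At $y=k-1$ its denominator is $(k-d-1)(d-1)$, so it equals $(k-1)/(d-1)$.

For $k\le2d-2$ this value is below two, and induction gives $h_{k,d}=k$. If $c\le2d-2$, then \eqref{eq:basic} forces $k_d=c$. If $c>2d-2$, it forces $k_d>2d-2$, whence $A_d\ge a_{2d-2,d}=\lambda_d$. This proves (a).

Part (b) is immediate if $d=0$, $k=2d$ or $k=m$. In the other cases the added fraction is at least two, and $k(m-d)/(m-k)\ge k+k^2/(2m)$. Thus
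\[
 h_{k,d}\ge\min\{m,\ h_{k-1,d}+2,\ k+k^2/(2m)-1\}.
\]
Each term of the claimed bound grows by at most two from $k-1$ to $k$, so induction finishes the proof.
\end{proof}

For $m\ge4$ and $c\ge1$, part (a) with $d=\lceil c/2\rceil+1$ gives a ceiling on closed BH:
\begin{equation}\label{eq:ceiling}
 p_{(c)}\le\frac{\alpha c}{m-\lceil c/2\rceil-1}.
\end{equation}

\subsection{Transferring a threshold between intersection sizes}
For $r\ge1$ consider the line
\[
 \ell_{d,r}(t)=d+(m-d)\Bigl(1-\frac dr\Bigr)\frac t\alpha .
\]
We say that $t$ \emph{supports $r$ at $d$} if
\begin{equation}\label{eq:support}
 0<t\le\frac{\alpha r}{m-d}\qquad\text{and}\qquad N(t)\ge\min\{r,\ell_{d,r}(t)\}.
\end{equation}
The sufficiency half of the next lemma is a form of Goeman's Lemma~10.

\begin{lemma}[One count per size]\label{lem:support}
Suppose $0<T_d\le\alpha r/(m-d)$. If $T_d$ supports $r$ at $d$, then $P_r$ satisfies all constraints in \eqref{eq:closure} with $|S|=m-d$. Otherwise no set of size $r$ does.
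\end{lemma}
\begin{proof}
Put $K=N(T_d)$ and $\omega=\alpha/\{(m-d)T_d\}\ge1/r$. For $|S|=m-d$ let $x=|S\cap P_K|\ge K-d$, so that $\alpha E_S=\omega x$. If $K\ge r$, then $\FDP_S(P_r)\le x/r\le\omega x$. If $K<r$, support means $(r-d)/r\le\omega(K-d)$, and then
\[
 \FDP_S(P_r)\le\frac{x+r-K}{r}=\frac{r-d}{r}+\frac{x-(K-d)}{r}\le\omega x.
\]
Now suppose support fails and $|R|=r$, so that $K<r$. If $K\le d$, choose $S$ disjoint from $P_K$ and meeting $R$. Then $E_S=0<\FDP_S(R)$. If $K>d$, choose $S$ with $S^c\subseteq P_K$. Then $\FDP_S(R)\ge(r-d)/r>\omega(K-d)=\alpha E_S$.
\end{proof}

When $c\ge1$, the closed-BH thresholds satisfy
\begin{equation}\label{eq:own}
 A_d\text{ supports }r\text{ at }d\qquad(c\le r\le h_{k_d,d}).
\end{equation}
Indeed $N(A_d)\ge k_d$, which settles the case $r=k_d$. If $r>k_d$, then $h=h_{k_d,d}>k_d$, so $k_d>d$, and \eqref{eq:crit} gives $\ell_{d,r}(A_d)\le\ell_{d,h}(A_d)=k_d$.

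Two algebraic facts move such a certificate first to another size and then to the threshold $U_d$. Both hold for real indices.

\begin{lemma}[Transfer identities]\label{lem:transfer}
For all $j,d,t$,
\begin{equation}\label{eq:transfer}
 \ell_{j,r}(t)-\ell_{d,r}(t)=(d-j)\Bigl\{\frac{(m+r-d-j)t}{\alpha r}-1\Bigr\}.
\end{equation}
If $0<d\le r$ and $x=\ell_{d,r}(u_d(r))$, then $g_d(x)=u_d(r)$. Moreover, $k\mapsto k-\ell_{d,r}(g_d(k))$ is strictly increasing and vanishes at $x$.
\end{lemma}
\begin{proof}
The first identity follows from $(m-j)(r-j)-(m-d)(r-d)=(d-j)(m+r-d-j)$. The other claims are trivial for $d>m/2$, where $g_d$ is constant. For $d\le m/2$,
\[
 x=\frac{mr-d^2}{m+r-2d},\qquad g_d(k)=\frac{\alpha\{d^2+(m-2d)k\}}{(m-d)^2},
\]
and substitution gives $g_d(x)=u_d(r)$. The map in question is affine with slope $1-(r-d)(m-2d)/\{r(m-d)\}>0$.
\end{proof}

\subsection{Proof of validity and simultaneous retention}
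\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Validity.} The functions $g_d$ and $u_d$ are nondecreasing. Lowering p-values cannot decrease $c$, any $A_j$, or $U_d$. It can only remove indices from $D_d$, so it cannot decrease $L_d$ either. Hence $T_d$ is coordinatewise nonincreasing, and \eqref{eq:BR} shows that each $E_S$ is a local e-value. The error bound follows from the constraint at $S=I_0$, and is trivial if $I_0=\varnothing$.

\emph{Retention.} If $c=0$, only the empty set is certified. Let $c\ge1$. We show that $T_d$ supports $c$ at $d$. The first condition in \eqref{eq:support} holds because $0<L_d\le T_d\le A_d$.

If $T_d=A_d$, use \eqref{eq:own}. Otherwise $T_d=\max\{A_j,U_d\}$ for some $j\in D_d$ with $j<d$. We are done if $N(A_j)\ge c$, so suppose $N(A_j)<c$. Lemma~\ref{lem:knee}(a), the definition of $D_d$ and \eqref{eq:own} then give
\[
 c>2j-2,\qquad A_j\ge\lambda_j\ge u_d(c),\qquad N(A_j)\ge\ell_{j,c}(A_j).
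\]
We claim that
\begin{equation}\label{eq:claim}
 d<c\qquad\text{and}\qquad(m+c-d-j)A_j\ge\alpha c .
\end{equation}

Suppose $d\le m/2$. Then $\alpha c/(m+c-2d)\le A_j\le\alpha c/(m-j)$. The lower bound gives the second claim. The two bounds together give $2d\le c+j<c+d$, which is the first.

Suppose $d>m/2$, and write $n=2j-2$. The inequality $\lambda_j\ge u_d(c)$ reads $2n(m-d)\ge m(m-j)$. If $n<d$, its left side would be below $m^2/2$. Its right side would be at least $m^2/2$, since $j\le(d+1)/2\le m/2$. Hence $d\le n<c$. The affine function $f(y)=(m+y-d-j)\lambda_j-\alpha y$ satisfies
\[
 f(n)=(n-d)\lambda_j\ge0,\qquad f(m)\ge2(m-d)\lambda_j-\alpha m\ge0 .
\]
Thus $f(c)\ge0$, and \eqref{eq:claim} follows from $A_j\ge\lambda_j$.

By \eqref{eq:claim} and \eqref{eq:transfer},
\[
 N(A_j)\ge\ell_{j,c}(A_j)\ge\ell_{d,c}(A_j)\ge\ell_{d,c}(u_d(c)).
\]
This proves support if $T_d=A_j$. If $T_d=U_d>A_j$, note that $N(U_d)=K_d$ by the maximality of $K_d$. The display gives $K_d\ge\ell_{d,c}(u_d(c))$. Lemma~\ref{lem:transfer} turns this into $K_d\ge\ell_{d,c}(U_d)$, which is again support.

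By Lemma~\ref{lem:support}, $P_c$ is certified. For $r\ge c$, the same lemma shows that $P_r$ is certified exactly when
\begin{equation}\label{eq:rule}
 N(T_d)\ge\min\{r,\ell_{d,r}(T_d)\}\qquad(d=0,\ldots,m-1).
\end{equation}
The right side is nondecreasing in $r$, so every $r$ from $c$ to $\bar c$ qualifies.

\emph{Computation.} The horizons, the count $c$, the thresholds and the checks \eqref{eq:rule} each take $O(m^2)$ operations. Strictness is shown next.
\end{proof}

\begin{remark}
The proof uses only three properties of the baseline. Its count and thresholds are nonincreasing in $p$; each $A_d$ supports $c$ at $d$; and, for $j\ge2$, $N(A_j)<c$ implies $c>2j-2$ and $A_j\ge\lambda_j$. The argument for Lemma~\ref{lem:knee}(a) needs only that the horizons are integers between $k$ and the middle term of \eqref{eq:horizon}. The construction therefore anchors every ``BH-like'' method of \citet{Goeman2026}. It also anchors BH itself, with $c=b$ and $A_d=\alpha b/(m-d)$.
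\end{remark}

\subsection{A pointwise example}
Let $m=100$ and $\alpha=0.05$. Take eighty p-values equal to $10^{-4}$, five equal to $0.09$, and fifteen equal to one. BH rejects $80$, and so does closed BH by \eqref{eq:ceiling}. BH at level $2\alpha$ also rejects $80$, so the default pilot version of Anchored-BH adds nothing. We check that $\bar c\ge85$.

Every $T_d$ has $N(T_d)\ge80$. It supports $85$ if $T_d\ge0.09$, or if $d<80$ and
\[
 T_d\le s_d:=\frac{85\alpha(80-d)}{(100-d)(85-d)}.
\]
For $d\le37$, Lemma~\ref{lem:knee}(b) gives $h_{80,d}\ge86$, so $T_d\le A_d\le s_d$. For $d\ge73$ we have $T_d\ge\min\{A_d,U_d\}\ge50\alpha/27>0.09$.

For $38\le d\le72$ it suffices to bound $U_d$ and $L_d$ by $s_d$. The function $1/s_d$ is convex in $d$, and $(s_{37},s_{57},s_{72})\approx(1.21,1.62,1.87)\alpha$. We have $U_d\le\alpha$ for $d\le50$, and $U_d=50\alpha/(100-d)\le s_d$ for $50<d\le72$. If $d\le56$, then $u_d(80)\le8\alpha/7=\lambda_{37}$, so $L_d\le A_{37}\le s_{37}\le s_d$. If $d\ge57$, then $L_d\le A_{41}=80\alpha/59<s_d$.

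\subsection{What cannot be retained}\label{sec:impossible}
The next result shows that Theorem~\ref{thm:main} cannot be obtained from \eqref{eq:additive} by a better choice of $F_S$.

\begin{proposition}[No common certificate]\label{prop:impossible}
Let $m\ge10$ and $(m-2)(1-4\alpha)>6$. There are independent p-values with uniform nulls such that every procedure with $R\supseteq C$ satisfies
\[
 \E\max\{\FDP_{I_0}(B),\FDP_{I_0}(R)\}>\alpha .
\]
Hence no collection of local e-values always certifies both $B$ and a superset of $C$. In particular, no Anchored-BH contains closed BH on all inputs.
\end{proposition}
\begin{proof}
Take two nonnull p-values, equal to $0$ and $s=3\alpha/(m-1)$, and $m-2$ independent uniform nulls. BH has FDR exactly $\alpha(m-2)/m$ \citep{BY2001}. Let $\Omega$ be the event that one null lies in $(2\alpha/m,3\alpha/m]$ and, for every $i$, the $i$th smallest of the other nulls exceeds $4\alpha i/m$. Simes' inequality gives
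\[
 \Prob(\Omega)\ge(m-2)(\alpha/m)(1-4\alpha)>6\alpha/m .
\]

On $\Omega$, BH rejects only the zero p-value. Since $m\ge10$, we have $h_{3,d}=3$ and $a_{3,d}\ge s=p_{(3)}$ for every $d\ge1$. Also $h_{1,0}=m$ and $p_{(1)}=0$. Thus $c\ge3$ and $\FDP_{I_0}(R)\ge1/3$ on $\Omega$. The expected maximum is at least $\alpha(m-2)/m+\Prob(\Omega)/3>\alpha$.
\end{proof}

Nor can one valid procedure contain every Anchored-BH, if $\alpha<1/e$ and $m$ is large and even. Let half the p-values be nonnull and zero, and let the nulls all equal one uniform variable $V$. If $V\le\alpha$, BH rejects everything. If $V=v\in(\alpha,1)$, the two-count rule in \citet[Appendix~A.3]{Ramdas2026} lets the anchor with pilot level $v$ make $q$ additions whenever $q/(m/2+q)\le\alpha/(2v)$. A procedure containing all these anchors has
\[
 \FDR\ge\frac\alpha2+\frac\alpha2\log\frac1\alpha-\frac2m>\alpha .
\]

\section{The gain in large problems}\label{sec:gain}
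Let $G$ be a continuous concave distribution function on $[0,1]$ with $G(0)=0$, extended by one to the right. Assume that $G(t)>t/\alpha$ for some $t$. Let $\beta$ be the unique positive solution of $G(\alpha\beta)=\beta$. If the empirical distribution functions $N/m$ converge uniformly to $G$, then $b/m\to\beta$.

We reuse $\ell$, $u$ and $g$ with $m=1$ and real indices. For a target fraction $\rho\in(\beta,1)$, abbreviate
\[
 \ell_\delta(t)=\delta+(1-\delta)\Bigl(1-\frac\delta\rho\Bigr)\frac t\alpha,
 \qquad
 u_\delta=\begin{cases}\alpha\rho/(1+\rho-2\delta),&\delta\le1/2,\\
 \alpha/\{2(1-\delta)\},&\delta\ge1/2.\end{cases}
\]
On $[0,\rho]$, the map $\delta\mapsto u_\delta$ is continuous, strictly increasing and at most $\alpha\rho/(1+\rho-2\delta)$. Consider three conditions.
\begin{enumerate}[label=(G\arabic*)]
\item $G(u_\delta)>\ell_\delta(u_\delta)$ for every $\delta\in[0,\rho]$.
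\item $1/\beta-1/\rho\le1/4$.
\item $y\mapsto G(1/y)$ is convex on $\{y>0:G(1/y)\le\rho\}$.
\end{enumerate}
The first asks $G$ to lie above an explicit rejection curve. The second limits the distance from the BH limit to the target. For differentiable $G$, the third says that $t^2G'(t)$ is nondecreasing up to the target cutoff.

\begin{theorem}[Limiting rejection fraction]\label{thm:gain}
Suppose (G1)--(G3) hold. Along any sequence of data vectors for which $N/m\to G$ uniformly, $\bar c\ge\lfloor\rho m\rfloor$ for all large $m$.
\end{theorem}
\begin{proof}
Condition (G2) gives $\rho\le4\beta/(4-\beta)<\beta+\beta^2/2$. For $e\ge0$ it also gives
\begin{equation}\label{eq:atBH}
 \ell_e(\alpha\beta)-G(\alpha\beta)
 =e\beta\Bigl(\frac1\beta-\frac1\rho-1+\frac e\rho\Bigr)
 \le e\beta\Bigl(\frac e\rho-\frac34\Bigr).
\end{equation}
Put $r=\lfloor\rho m\rfloor$ and suppose $\bar c<r$ along a subsequence. Then $c<r$, and \eqref{eq:rule} fails at some $d$ depending on $m$. Passing to further subsequences, assume $d/m\to\delta$ and $c/m\to\sigma\in[\beta,\rho]$.

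If $\delta=0$, then eventually $D_d=\{d\}$ and $T_d=A_d$. Lemma~\ref{lem:knee}(b) and $k_d\ge b$ give $h_{k_d,d}\ge r$, so \eqref{eq:own} contradicts the failure. If $\delta=1$, both $A_d=\alpha c/(m-d)$ and $U_d$ diverge. Then $N(T_d)=m$, which is again a contradiction.

Let $0<\delta<1$. We may assume $T_d\to t$ and $U_d\to U$. Put $v=\alpha\sigma/(1-\delta)$. Then $\alpha\beta\le t\le v$, $U\ge\alpha\beta$ and $U=g_\delta(G(U))$. Call $s\in(0,v]$ \emph{good} if $G(s)>\min\{\rho,\ell_\delta(s)\}$. On $(0,v]$ this minimum is $\ell_\delta(s)$ when $\delta<\rho$, and $\rho$ otherwise. By concavity the good points form an interval. The failure of \eqref{eq:rule} implies that $t$ is not good; we show that it is.

\emph{Step 1: $w=\min\{U,v\}$ is good.}
Let $\delta^\circ=\min\{\delta,\rho\}$ and $x=\ell_{\delta^\circ}(u_{\delta^\circ})$. The function $\varphi(s)=g_\delta(G(s))-s$ is concave, positive at zero and zero at $U$. Hence $\{\varphi\ge0\}=[0,U]$. By \eqref{eq:guide}, $g_\delta\ge g_{\delta^\circ}$ on $[0,1]$. So (G1) and Lemma~\ref{lem:transfer} give $\varphi(u_{\delta^\circ})\ge g_{\delta^\circ}(x)-u_{\delta^\circ}=0$, that is,
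\begin{equation}\label{eq:Ularge}
 u_{\delta^\circ}\le U .
\end{equation}

Suppose $w\ge u_{\delta^\circ}$, so that $G(w)>x$. If $\delta\ge\rho$, then $x=\rho$ and $w$ is good. If $\delta<\rho$, Lemma~\ref{lem:transfer} and $\varphi(w)\ge0$ give $G(w)>\ell_\delta(g_\delta(G(w)))\ge\ell_\delta(w)$.

Suppose instead that $w=v<u_{\delta^\circ}$. We may assume $G(v)\le\rho$. For $e\in[0,\delta]$ put $v_e=\alpha\sigma/(1-e)$ and
\[
 H(e)=G(v_e)-\ell_e(v_e)=G(v_e)-\sigma-e(1-\sigma/\rho).
\]
This function is convex by (G3), and $H(0)\le0$ because $\sigma\ge\beta$. We have $v_0>u_0$ by (G2), and $v_{\delta^\circ}<u_{\delta^\circ}$. Thus $v_e=u_e$ for some $e\in(0,\delta^\circ)$, and $H(e)>0$ there by (G1). Convexity yields $H(\delta)>0$, so $v$ is good.

\emph{Step 2: the case $t<w$.}
Here eventually $T_d=A_d<\alpha c/(m-d)$. Lemma~\ref{lem:knee}(a) gives $\delta\le\sigma/2\le\rho/2$. By \eqref{eq:atBH} the point $\alpha\beta$ is good, and hence so is $t\in[\alpha\beta,w]$.

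\emph{Step 3: the case $t>w$.}
Now $w=U$, and eventually $T_d=L_d$. Put $e_*=3\rho/4$ and $\tau=\alpha\rho/(1-\rho/2)$. Since $\min\{d,\lceil c/2\rceil+1\}\in D_d$, \eqref{eq:basic} gives $t\le\tau$.

We have $u_0<\tau\le u_\rho$, so $\tau=u_e$ for some $e\in[0,\rho]$. By \eqref{eq:transfer}, $\ell_e(\tau)-\ell_{e_*}(\tau)=(e-e_*)^2/(1-\rho/2)\ge0$. Thus (G1) gives $G(\tau)>\ell_{e_*}(\tau)$. Also $G(\alpha\beta)\ge\ell_{e_*}(\alpha\beta)$ by \eqref{eq:atBH}. As $\alpha\beta<t\le\tau$, concavity gives
\begin{equation}\label{eq:above}
 G(t)>\ell_{e_*}(t).
\end{equation}

\emph{Step 3a: $\delta\ge e_*$.}
By \eqref{eq:Ularge}, $u_{e_*}\le u_{\delta^\circ}<t\le\tau\le u_\rho$. This forces $\delta<\rho$. It also forces $\rho>2/3$, since otherwise $u_{e_*}=\tau$. Therefore $t=u_e=\alpha/\{2(1-e)\}$ for some $e\in(\delta,\rho]$. The bound $t\le\tau$ means $e\le(5\rho-2)/(4\rho)$, so
\[
 (1+\rho-\delta-e)-2\rho(1-e)=1-\rho-\delta+(2\rho-1)e
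 \le\frac{(3\rho-2)(\rho-1)}{4\rho}\le0 .
\]
By \eqref{eq:transfer} and (G1), $\ell_\delta(t)\le\ell_e(t)<G(t)$. So $t$ is good.

\emph{Step 3b: $\delta<e_*$.}
Let $\bar t=\alpha\rho/(1+\rho-\delta-e_*)$. If $t\le\bar t$, then \eqref{eq:transfer} gives $\ell_\delta(t)\le\ell_{e_*}(t)$, and \eqref{eq:above} applies. Suppose $t>\bar t$.

Let $j$ be the smaller of $d$ and the least $j'\ge2$ with $\lambda_{j'}\ge u_d(r)$. Then $j\in D_d$, because $u_d(r)\ge u_d(c)$. Along a subsequence,
\[
 j/m\to\delta'\in(0,\delta],\qquad A_j\to A\in[t,v],\qquad
 k_j/m\to\xi\ge\beta,\qquad h_{k_j,j}/m\to\eta\ge\xi .
\]
The choice of $j$ gives $2\alpha\delta'/(1-\delta')\le u_\delta<A\le\alpha\xi/(1-\delta')$, so $\xi>2\delta'$. From $N(A_j)\ge k_j$, \eqref{eq:crit} and Lemma~\ref{lem:knee}(b) we obtain
\[
 G(A)\ge\xi=\delta'+(1-\delta')\Bigl(1-\frac{\delta'}\eta\Bigr)\frac A\alpha,
 \qquad
 \eta\ge\min\Bigl\{1,\ 2(\xi-\delta'),\ \beta+\frac{\beta^2}2\Bigr\}.
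\]

If $\eta>\rho$, then $G(A)>\ell_{\delta'}(A)$. Since $A>\bar t$ and $\delta'\le\delta<e_*$, \eqref{eq:transfer} gives $\ell_{\delta'}(A)\ge\ell_\delta(A)$. So $A$ is good, and therefore so is $t\in[w,A]$.

If $\eta\le\rho$, the minimum above must be its middle term, so $\xi-\delta'\le\eta/2$. Put $z=3\rho-4\delta\in(0,3\rho)$. The inequality $2\alpha\delta'/(1-\delta')\le\alpha\rho/(1+\rho-2\delta)$ says that $\delta'\le\rho/(2+z)$. As $y^2/(y-\delta')$ increases for $y\ge2\delta'$,
\[
 A\le\frac{\alpha\eta^2}{2(1-\delta')(\eta-\delta')}
 \le\frac{\alpha\rho^2}{2(1-\delta')(\rho-\delta')}
 \le\frac{\alpha\rho(2+z)^2}{2(1+z)(2+z-\rho)}
 <\frac{4\alpha\rho}{4-2\rho+z}=\bar t .
\]
The strict inequality holds because
\[
 8(1+z)(2+z-\rho)-(2+z)^2(4-2\rho+z)=z\{4-z(z-2\rho)\}>0 .
\]
This contradicts $A\ge t>\bar t$, so $\eta\le\rho$ cannot occur. Thus $t$ is good in every case.
\end{proof}

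\section{Limits for competing procedures}\label{sec:limits}
Now let the p-values be independent draws from $G$. For a sequence of possibly randomized procedures $R=(R_m)$, define its \emph{assured fraction}
\[
 x(R)=\sup\{x:\Prob(|R_m|\ge xm)\to1\}.
\]
If $|R_m|/m$ converges in probability to a constant, $x(R)$ is that constant. Competitors may be designed with knowledge of $G$, but must remain valid over the whole PRDS model. This criterion differs from expected power, which can sometimes be raised by gambling on occasional large rejection sets \citep{NieWu2023}.

Bounds on $x(R)$ also bound true discoveries. In the two-group model $G(t)=\pi_0t+(1-\pi_0)F(t)$, the hypotheses are conditionally independent given $p$. Each is nonnull with probability $1-\pi_0/G'(p_i)$, which is nonincreasing in $p_i$. By Chebyshev's inequality, a selected set therefore has at most $O_{\Prob}(\sqrt m)$ more true discoveries than the prefix of the same size. A prefix of size $xm$ has limiting power $F(G^{-1}(x))$.

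\subsection{Three bounds from one line}
Part (a) below is in the spirit of the FDR-linking argument of \citet{Su2018}: $(1-\delta)/\theta$ plays the role of the Simes p-value of a hypothetical null set.

\begin{proposition}[Upper bounds]\label{prop:upper}
Suppose $G(t)\le\delta+\theta t$ on $[0,1]$, where $0<\delta<1$.
\begin{enumerate}[label=(\alph*)]
\item If $R$ is valid and $x=x(R)>0$, then $1-\delta/x\le\alpha\theta/(1-\delta)$.
\item For Anchored-BH with any local e-values $F_S$,
\[
 \frac1{x(\bar B)}\ge\frac1{\max\{\delta,\beta\}}-\frac{\alpha\theta}{1-\delta}.
\]
\item Almost surely, each limit point $x$ of $c/m$ satisfies $(1-\delta/x)(1-x/2)\le\alpha\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $q$ with $G(q)=\delta$, and let $S=\{i:p_i>q\}$. Put $\omega=(1-\delta)/\theta$, which is at most one because $G(1)=1$. For each fixed value of $S$, construct a law $Q_S$ in two stages. First draw $p$ from its conditional law given $S$. Then, independently with probability $1-\omega$, replace all coordinates in $S$ by one.

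For $i\in S$ and $t<1$,
\[
 Q_S(p_i\le t)=\omega\,\frac{\{G(t)-\delta\}_+}{1-\delta}\le t .
\]
The law of the other coordinates given $p_i=t$ is the same for all $t<1$, and is stochastically larger at $t=1$. So $Q_S$ is a superuniform PRDS law with null set $S$. It gives weight $\omega$ to the unaltered draw. Hence, for nonempty $S$,
\[
 \E\{\FDP_S(R_m)\mid S\}\le\alpha/\omega,\qquad \E(F_S\mid S)\le1/\omega .
\]

Any nonempty set $R_m$ has $\FDP_S(R_m)\ge1-|S^c|/|R_m|$, and $|S^c|/m\to\delta$. Thus $\liminf\E\FDP_S(R_m)\ge1-\delta/x(R)$, which proves (a).

The sets $B$ and $S^c$ are nested, so $\FDP_S(B)\to1-\delta/\max\{\delta,\beta\}$. Taking expectations in the constraint imposed by \eqref{eq:additive} at $S$ gives
\[
 1-\frac{\delta}{x(\bar B)}\le1-\frac{\delta}{\max\{\delta,\beta\}}+\frac{\alpha\delta}{\omega},
\]
which is (b). Finally, \eqref{eq:ceiling} gives $x\le G\{\alpha x/(1-x/2)\}\le\delta+\alpha\theta x/(1-x/2)$, which is (c).
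\end{proof}

\subsection{Optimality and strict improvement}
Let $\rho^*$ be the largest $x\le1$ satisfying the inequality in (a) for all such lines. That inequality can be rewritten as
\begin{equation}\label{eq:recip}
 \frac1x\ge\frac{1-\alpha\theta}{\delta}-\frac{\alpha\theta}{1-\delta}.
\end{equation}
The next theorem gives conditions under which containing closed BH on every input, and certifying it simultaneously, has no asymptotic cost.

\begin{theorem}[Strict gain over both procedures]\label{thm:optimal}
Let $G$ be strictly concave on $[0,1]$, let $\rho^*\le1/2$, and suppose that (G2) and (G3) hold with $\rho=\rho^*$. Then
\[
 x(\bar C)=\rho^*=\max_{R\ \mathrm{valid}}x(R),
 \qquad \sup_{(F_S)}x(\bar B)<\rho^* .
\]
Moreover, there is $\varepsilon>0$ such that, almost surely, $\bar c\ge c+\varepsilon m$ for all large $m$.
\end{theorem}
\begin{proof}
We first verify (G1) for $0<\rho<\rho^*$. Let $\delta\in[0,\rho]$, and let $e+\theta t$ be a supporting line of $G$ at $u_\delta\in(0,1)$. Strict concavity gives $0<e<1$. The definition of $\rho^*$ then gives $\alpha\theta>(1-e)(1-e/\rho)$. By \eqref{eq:transfer},
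\begin{equation}\label{eq:minimum}
 G(u_\delta)>\ell_e(u_\delta)=\ell_\delta(u_\delta)+\frac{(e-\delta)^2}{1+\rho-2\delta}.
\end{equation}

Next take lines $(\delta_k,\theta_k)$ whose bounds on $x$ tend to $\rho^*$. They satisfy $\alpha\theta_k<1-\delta_k$ and $\delta_k\le\rho^*+o(1)$, so a subsequence converges to a line $\delta+\theta t\ge G(t)$. Here $\delta>0$, since otherwise $G(t)\le t/\alpha$ for all $t$. Thus
\[
 \alpha\theta=(1-\delta)(1-\delta/\rho^*),\qquad 0<\delta<\rho^* .
\]
Letting $\rho\uparrow\rho^*$ in \eqref{eq:minimum} shows that this line touches $G$ at $u=\alpha\rho^*/(1+\rho^*-2\delta)$. Its height there is $(\rho^*-\delta^2)/(1+\rho^*-2\delta)<u/\alpha$, so $u\ne\alpha\beta$. Strict concavity gives $\delta+\alpha\theta\beta>\beta$. By the identity in \eqref{eq:atBH}, this means
\begin{equation}\label{eq:binding}
 \frac1\beta-\frac1{\rho^*}>1-\frac\delta{\rho^*}=\frac{\alpha\theta}{1-\delta}.
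\end{equation}
Hence $\rho^*>\beta$, and $\delta>3\rho^*/4$ by (G2).

Theorem~\ref{thm:gain} now applies to each $\rho\in(\beta,\rho^*)$. With the Glivenko--Cantelli theorem it gives $\liminf\bar c/m\ge\rho^*$ almost surely. Proposition~\ref{prop:upper}(a) supplies the matching upper bound.

The touching line gives equality in \eqref{eq:recip} at $x=\rho^*$, and $(1-\alpha\theta)\max\{\delta,\beta\}<\delta$. So Proposition~\ref{prop:upper}(b) bounds $x(\bar B)$ by a constant below $\rho^*$ that does not depend on $(F_S)$.

Finally, $(1-\delta/x)(1-x/2)$ is concave in $x>0$. Because $\delta>\rho^*/2$, it exceeds $\alpha\theta$ at both $x=\rho^*$ and $x=1$. It therefore exceeds $\alpha\theta$ on $[\rho^*-2\varepsilon,1]$ for some $\varepsilon>0$. Proposition~\ref{prop:upper}(c) gives $\limsup c/m\le\rho^*-2\varepsilon$.
\end{proof}

\section{Examples}\label{sec:examples}
Let $G(t)=\pi_0t+(1-\pi_0)F(t)$ with $0<\pi_0<1$ and $F$ strictly concave and differentiable. The line $1-\pi_0+\pi_0t$ shows that $\rho^*\le1/2$ whenever $\pi_0\ge(1+\alpha)/2$. Put $\gamma=\alpha G'(\alpha\beta)$. The tangent at $\alpha\beta$ has intercept $(1-\gamma)\beta\le1-\pi_0$, and \eqref{eq:recip} gives
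\begin{equation}\label{eq:gamma}
 \frac1\beta-\frac1{\rho^*}\le\frac{\gamma}{1-(1-\gamma)\beta}\le\frac\gamma{\pi_0}.
\end{equation}
Thus (G2) holds at $\rho^*$ if the local false discovery rate at the BH cutoff, $\pi_0/G'(\alpha\beta)$, is at least $4\alpha$.

\subsection{Beta alternatives}
Let $F(t)=t^\kappa$ with $0<\kappa<1$. Condition (G3) always holds. Here $\gamma=\kappa+\alpha\pi_0(1-\kappa)$ and $(1-\gamma)\beta\le(1-\kappa)(1-\pi_0)$. By \eqref{eq:gamma}, Theorem~\ref{thm:optimal} applies if
\[
 \pi_0\ge(1+\alpha)/2\qquad\text{and}\qquad3\kappa\le(1-\kappa)(1-4\alpha)\pi_0 .
\]
For $\alpha=0.05$ and $\kappa\le0.1$, this covers every $\pi_0\in[0.525,1)$.

\paragraph{Few signals.}
Let $\pi_0\to1$ after $m\to\infty$, and assume $\gamma_0=\kappa+\alpha(1-\kappa)<1/4$. Then $\beta\to0$ and, by \eqref{eq:gamma}, $\rho^*/\beta\to1$. The touching point in the last proof is therefore asymptotic to $\alpha\beta$, so its slope satisfies $\alpha\theta\to\gamma_0$. Now \eqref{eq:binding} and \eqref{eq:gamma} give
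\[
 x(\bar C)-\beta=\{\gamma_0+o(1)\}\beta^2 .
\]
Apply Proposition~\ref{prop:upper}(c) to the tangent at $\alpha\beta$, and Proposition~\ref{prop:upper}(b) to the tangent with intercept $\beta$. This yields
\begin{align*}
 x(C)-\beta&\le\Bigl\{\frac{\gamma_0}{2(1-\gamma_0)}+o(1)\Bigr\}\beta^2,\\
 x(\bar B)-\beta&\le\bigl\{\alpha+\kappa(1-\kappa)^{1/\kappa-1}(1-\alpha)^{1/\kappa}+o(1)\bigr\}\beta^2 .
\end{align*}
At $\alpha=0.05$ and $\kappa=0.1$, the three coefficients are approximately $0.145$, $0.085$ and $0.073$. All gains over BH are small in this regime. That of $\bar C$ is at least $1.7$ times the gain of closed BH, and nearly twice the gain of any Anchored-BH.

\paragraph{Many signals.}
Theorem~\ref{thm:gain} also applies beyond $\rho=1/2$. Take $\alpha=0.05$, $\kappa=0.1$ and $\pi_0=0.1$, so that $\beta\approx0.6412$. Let $\rho=0.71$. Conditions (G2) and (G3) hold, and we check (G1).

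For $\delta\in[1/2,\rho]$, write $t=u_\delta\le\alpha/0.58$. The difference $G(u_\delta)-\ell_\delta(u_\delta)$ decreases in $t$, because $t^2G'(t)<0.0069<\{1-1/(2\rho)\}\alpha/2$. At $\delta=\rho$ it equals $G(\alpha/0.58)-0.71>0.002$.

For $\delta<1/2$ with $u_\delta<\alpha\beta$, we have $G(u_\delta)>u_\delta/\alpha\ge\ell_\delta(u_\delta)$. The remaining $u_\delta$ lie in $[\alpha\beta,\alpha]$. We have $G>\ell_{1/2}$ at both ends of this interval, by \eqref{eq:atBH} and the preceding paragraph, and hence throughout it. Also $\ell_{1/2}(u_\delta)\ge\ell_\delta(u_\delta)$ by \eqref{eq:transfer}. So (G1) holds.

Table~\ref{tab:dense} compares the result with Proposition~\ref{prop:upper}. For closed BH we use the tangent at $t=\alpha$, with $(\delta,\theta)\approx(0.6003,1.434)$. For Anchored-BH we use the tangent with intercept $\beta$, whose slope is about $0.837$.

\begin{table}[htbp]
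\centering\small
\caption{Large-$m$ behavior for $\mathrm{Beta}(0.1,1)$ alternatives, $90\%$ nonnulls and $\alpha=0.05$. For this model at $m=100$, \citet{Ramdas2026} reports simulated powers of $70.91\%$ for BH, $74.22\%$ for closed BH and $73.36\%$ for an adaptive-staircase Anchored-BH.}\label{tab:dense}
\medskip
\begin{tabular}{@{}lrr@{}}
\toprule
Procedure & Assured fraction & Corresponding power (\%)\\
\midrule
BH & $0.641$ & $70.9$\\
Closed BH & $\le0.674$ & $\le74.4$\\
Anchored-BH, any $F_S$ & $\le0.694$ & $\le76.4$\\
Anchored closed BH & $\ge0.710$ & $\ge77.9$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian alternatives}
For one-sided tests with nonnull mean $\mu>0$, put $z=\Phi^{-1}(1-t)$ and $M=t/\phi(z)$. The nonnull density is $f=\exp(\mu z-\mu^2/2)$. With $y=\mu M-2$,
\[
 \{t^2G'(t)\}'=t\{2\pi_0-(1-\pi_0)fy\}.
\]
For $t\le1/2$ we have $zM\le1$ and $M^2\le\pi/2$. If $y>0$, then $\mu\ge2/M$ and $\mu-2z\ge y/M$, so $fy\le y\exp(-y/M^2)<1$. Since $G(t)\ge t$, condition (G3) holds whenever $\pi_0\ge1/2$ and $\rho\le1/2$.

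As $\mu\to\infty$, the cutoff $\alpha\beta$ stays away from zero, so $\gamma\to\alpha\pi_0$. By \eqref{eq:gamma}, Theorem~\ref{thm:optimal} applies for every $\alpha<1/4$, every $\pi_0\in[(1+\alpha)/2,1)$, and all sufficiently large $\mu$.

\section{Discussion}
A baseline can be anchored even when its FDR proof leaves nothing unspent. The ceiling \eqref{eq:ceiling} on closed BH comes from intersections that omit about $c/2$ hypotheses. Those intersections can also be certified by smaller thresholds belonging to other sizes. Making that substitution monotonically removes the ceiling and loses no discovery.

Several questions remain. We only lower the closed-BH thresholds; transfers that raise them might remove condition (G2), which excludes weak signals. When more than half the hypotheses can be rejected, Theorem~\ref{thm:gain} gives a lower bound but we do not prove optimality. We also make no claim about the size of the gain for small $m$. Finally, we do not know of an admissible procedure that contains closed BH.

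\end{document}
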